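# A Complete Class of Cuts for an Extended Trust Region Subproblem, with Separation by One SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic optimization over the hollow ball $r\le\|x\|\le R$ subject to the second-order cone (SOC) constraint $\|x-c\|\le b^Tx-a$. Eltved and Burer gave cuts that tighten its semidefinite programming (SDP) relaxations. We give cuts that describe the lifted convex hull completely. When $b$ and $c$ are linearly dependent, one SDP with at most six semidefinite blocks of order $n+1$ finds a violated cut whenever one exists. This holds even though, as we prove, the hull has no SDP representation when $n\ge3$, $0<r<R$, and the SOC constraint cuts the inner sphere. For arbitrary data, an SDP with $3k$ blocks separates exactly up to a change of $R/k^2$ in $a$. We also settle both conjectures of Eltved and Burer: the first is false and the second is true.

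## 1 Introduction

Minimizing a quadratic function over a Euclidean ball, the *trust region subproblem*, is a nonconvex problem with an exact SDP relaxation. Exactness is usually lost when constraints are added. This paper concerns the extension studied by Eltved and Burer [7]:

$$\min\{x^THx+2g^Tx:\ r\le\|x\|\le R,\ \ \|x-c\|\le h(x)\},\qquad h(x):=b^Tx-a,\tag{1}$$

where $x\in\mathbb R^n$, $0\le r\le R$ and $R>0$. Constraints of this form with $c=0$ and $r>0$ occur in optimal power flow.

Let $\mathcal F$ be the feasible set, and let $\mathcal F^\delta$ be the same set with $a$ replaced by $a-\delta$. For compact $S$, define

$$\mathcal G(S):=\operatorname{conv}\{(x,xx^T):x\in S\},\qquad \mathcal G:=\mathcal G(\mathcal F).$$

The *linearization* of a quadratic $f(x)=x^TH_fx+2g_f^Tx+f_0$ is $f[x,X]:=H_f\bullet X+2g_f^Tx+f_0$. Problem (1) is a linear problem over $\mathcal G$, so the aim is to describe $\mathcal G$.

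The Shor relaxation $\mathcal R_{\rm shor}$ consists of $X\succeq xx^T$ and the linearizations of $r^2\le\|x\|^2\le R^2$, $\|x-c\|^2\le h(x)^2$ and $h(x)\ge0$. Anstreicher's relaxation $\mathcal R_{\rm ksoc}$ [1] linearizes

$$\operatorname{Arw}(R,x)\otimes\operatorname{Arw}(h(x),x-c)\succeq0,\qquad \operatorname{Arw}(v_0,v):=\begin{pmatrix}v_0&v^T\\ v&v_0I\end{pmatrix}.$$

It implies the RLT constraints, which linearize the product of a supporting inequality of the ball and one of the SOC constraint.

The main theorem of [7] adds the linearizations of

$$R^2q(x)+l(x)\big((r+R)h(x)+c^Tx+[c]_{\max}R-rR\big)\ \ge\ m\|x\|^2.\tag{2}$$

Here $q$ is quadratic, $l$ is affine, and $m\ge0$. On $\mathcal F$ one requires $q\ge0$, $l\ge0$, $q+l\ge m$ and $r\,c^Tx\le[c]_{\max}\|x\|^2$, where $[c]_{\max}\in[0,\|c\|]$ is a constant. The conditions on $q$ and $l$ are certified over an existing relaxation, a process called *bootstrapping*. The resulting separation SDP can fail to cut off a point outside $\mathcal G$.

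Later work found $\mathcal G$ in special cases. Kelly, Ouyang and Yang [9] and Burer [4] gave SDP representations when $r=0$ and either $b=0$ or $c=0$. A lower bound $r>0$ can be added if the inner ball does not cross the other constraints [8, 13]. Burer and Anstreicher [6] recently proposed further constraints based on the Lorentz separable cone. For general data, Bienstock's algorithm [2] and the ellipsoid method give weak separation in polynomial time, but no description of the cuts. We know of no earlier description of $\mathcal G$ in general dimension when the SOC constraint cuts the inner sphere.

Our results are as follows.

- We give an explicit class of cuts that describes $\mathcal G$ for all data, and hence implies every inequality (2) (Theorem 1 and Corollary 1).
- If $b$ and $c$ are linearly dependent, one small SDP separates over $\mathcal G$ exactly, for all $r$ and $n$. In general, an SDP with $3k$ blocks either finds a cut or proves membership in $\mathcal G(\mathcal F^{R/k^2})$ (Theorem 3).
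- The improvement is strict. The cuts (2) can miss $\mathcal G$ even after infinitely many rounds of bootstrapping (Theorem 2). If $n\ge3$, $0<r<R$, and the inner sphere is cut, then no SDP relaxation equals $\mathcal G$ (Theorem 4).

The method is to certify nonnegativity on the boundary of $\mathcal F$ only.

**Example 1.** Let $\mathcal F=\{x:4\le\|x\|\le8,\ \|x-3e_1\|\le5\}$. The upper bound is redundant, and $0\le x_1\le8$ on $\mathcal F$. Consider
$$f(x)=2(\|x\|^2-16)+3x_1(4-x_1).$$
It equals $3x_1(4-x_1)$ when $\|x\|=4$ and $3x_1(8-x_1)$ when $\|x-3e_1\|=5$. So $f\ge0$ on $\partial\mathcal F$. Since $f$ is nonconvex, it has no interior minimizer, and $f[x,X]\ge0$ is valid for $\mathcal G$.

The point $(4e_1,32e_1e_1^T)$ is the average of the lifts of $0$ and $8e_1$. It satisfies $\operatorname{tr}(X)\ge16$ and every inequality valid for the convex constraints, but it gives $f[x,X]=-16$.

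Section 2 derives the cuts, and Section 3 applies them to (1) and treats the conjectures of [7]. Section 4 covers separation and the impossibility of an SDP representation. Section 5 concludes.

## 2 New Valid Inequalities

A point $(x,X)$ lies in $\mathcal G(S)$ exactly when $x=\mathbb E\,\omega$ and $X=\mathbb E\,\omega\omega^T$ for a random vector $\omega\in S$. All random vectors here have finite support. We start with a variant of the rank-one decomposition of Sturm and Zhang [12].

**Lemma 1.** *Let $\phi$ be quadratic and $\Sigma\succeq0$, with $H_\phi$ positive definite on the range of $\Sigma$. Let $\omega$ be a random vector with $\phi(\omega)\le0$ and $\mathbb E\,\phi(\omega)+H_\phi\bullet\Sigma=0$. Then there is a random vector $\omega'$ with*
$$\phi(\omega')=0,\qquad \omega'-\omega\in\operatorname{range}\Sigma,\qquad \mathbb E\,\omega'=\mathbb E\,\omega,\qquad \mathbb E\,\omega'\omega'^T=\mathbb E\,\omega\omega^T+\Sigma.$$

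*Proof.* We may assume $\Sigma\ne0$. Write $\Sigma=\sum_jd_jd_j^T$ with $d_j\neq0$. Put $\gamma_j=d_j^TH_\phi d_j>0$ and $\gamma=\sum_j\gamma_j=-\mathbb E\,\phi(\omega)$. Choose $j$ with probability $\gamma_j/\gamma$, independently of $\omega$.

The roots of $t\mapsto\phi(\omega+td_j)$ have product $\phi(\omega)/\gamma_j\le0$. We can therefore choose a random root $t$ with conditional mean zero, and its conditional second moment is $-\phi(\omega)/\gamma_j$. Thus $\mathbb E\,t^2d_jd_j^T=\Sigma$, and $\omega'=\omega+td_j$ has the stated properties. ∎

### 2.1 Certificates on zones

A *zone* is a set
$$Z=\{x:\ \|x-d\|=\rho(s^Tx),\ \ \lambda\le s^Tx\le\mu\},$$
where $\|s\|=1$, $\lambda\le\mu$, and $\rho:\mathbb R\to\mathbb R$ is affine and nonnegative on $[\lambda,\mu]$. Put
$$\phi=\|x-d\|^2-\rho(s^Tx)^2,\qquad u=s^Tx-\lambda,\qquad v=\mu-s^Tx.$$
Let $\mathcal K(Z)$ be the convex cone of quadratics

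$$f=q+l_1u+l_2v+\kappa\,uv+\tau\phi,\tag{3}$$

where $q$ is a quadratic that is nonnegative on $\mathbb R^n$, $\kappa\ge0$, $\tau\in\mathbb R$, and
$$l_i=\alpha_{i0}\,\rho(s^Tx)+\alpha_i^T(x-d),\qquad \|\alpha_i\|\le\alpha_{i0}.$$
This description uses one semidefinite block of order $n+1$ and two SOC constraints.

The next result is essentially known. See [5, 14] for constant $\rho$, and [4, 9] for related conic cases. We include a proof that covers all degenerate cases.

**Proposition 1.** *Every $f\in\mathcal K(Z)$ is nonnegative on $Z$. Every quadratic that is positive on $Z$ belongs to $\mathcal K(Z)$.*

*Proof.* The first claim follows from (3). Suppose $f>0$ on $Z$ and $f\notin\mathcal K(Z)$. Then some nonzero linear functional $L$ on quadratics is nonnegative on $\mathcal K(Z)$ and has $L(f)\le0$. In particular, $L(\phi)=0$ and the moment matrix of $L$ is positive semidefinite. Put $\bar x=L(x)$ and $\bar X=L(xx^T)$.

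If $L(1)=0$, then $\bar x=0$. Next, $L(uv)\ge0$ gives $\bar Xs=0$, and $L(\phi)=0$ gives $\operatorname{tr}\bar X=0$. This forces $L=0$. So we may assume $L(1)=1$. It suffices to show $(\bar x,\bar X)\in\mathcal G(Z)$, since this contradicts $L(f)\le0$.

Put $\Sigma=\bar X-\bar x\bar x^T$, $\bar z=s^T\bar x$ and $\sigma^2=s^T\Sigma s$. Then $L(uv)\ge0$ reads
$$\sigma^2\le(\bar z-\lambda)(\mu-\bar z).\tag{4}$$
Note that $H_\phi$ is the identity on $s^\perp$. If $\sigma=0$, then $\bar z\in[\lambda,\mu]$ and $\Sigma s=0$, and Lemma 1 with $\omega=\bar x$ finishes the proof.

Let $\sigma>0$, and define
$$x(z)=\bar x+(z-\bar z)\Sigma s/\sigma^2,\qquad \Sigma'=\Sigma-\Sigma ss^T\Sigma/\sigma^2.$$
Then $s^Tx(z)=z$, $\Sigma'\succeq0$ and $\Sigma's=0$. By convexity, the set
$$I=\{z\in[\lambda,\mu]:\|x(z)-d\|\le\rho(z)\}$$
is an interval. Put $z_+=\bar z+\sigma^2/(\bar z-\lambda)$ and $z_-=\bar z-\sigma^2/(\mu-\bar z)$. For affine $l$,
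$$L(lu)=(\bar z-\lambda)\,l(x(z_+)),\qquad L(lv)=(\mu-\bar z)\,l(x(z_-)).$$
Self-duality of the SOC and (4) give $z_\pm\in I$. Hence $I=[\alpha,\beta]$ with $\alpha<\bar z<\beta$.

We claim $\sigma^2\le(\bar z-\alpha)(\beta-\bar z)$. If $\alpha=\lambda$, this is $z_+\le\beta$. If $\beta=\mu$, it is $z_-\ge\alpha$. Otherwise $\phi(x(z))=\gamma(z-\alpha)(z-\beta)$ with $\gamma>0$, and the claim follows from
$$0=L(\phi)=\gamma\big(\sigma^2-(\bar z-\alpha)(\beta-\bar z)\big)+\operatorname{tr}\Sigma'.$$
So there is a random $z\in\{\alpha,\bar z,\beta\}$ with mean $\bar z$ and variance $\sigma^2$. Lemma 1, applied to $\omega=x(z)$ and $\Sigma'$, gives a random vector in $Z$ with moments $(\bar x,\bar X)$. ∎

### 2.2 Covering the boundary

We say that zones $Z_1,\dots,Z_J$ *outline* a compact set $S$ if $\partial S\subseteq Z_1\cup\dots\cup Z_J\subseteq S$. Unlike the pieces used in [9], they need not cover $S$.

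**Proposition 2.**

*(i) If $b$ and $c$ are linearly dependent, then $\mathcal F':=\mathcal F$ is outlined by at most six zones. Three suffice if $b=0$ or $c=0$.*

*(ii) For arbitrary data and every integer $k\ge1$, at most $3k$ zones outline an explicit compact set $\mathcal F'$ with $\mathcal F\subseteq\mathcal F'\subseteq\mathcal F^{R/k^2}$.*

*Proof.* (i) Write $b=\beta s$ and $c=\gamma s$ with $\|s\|=1$, and let $z=s^Tx$. Put
$$T=\{z\in[-R,R]:\beta z\ge a\},\qquad \pi(z)=(\beta z-a)^2+2\gamma z-\gamma^2.$$
Then $\mathcal F=\{x:z\in T,\ r^2\le\|x\|^2\le\min(R^2,\pi(z))\}$. The feasible points at which a constraint of (1) is active form the sets

$$\begin{aligned}
&\{x:\ \|x\|=r,\ z\in T,\ \pi(z)\ge r^2\},\\
&\{x:\ \|x\|=R,\ z\in T,\ \pi(z)\ge R^2\},\\
&\{x:\ \|x-c\|=\beta z-a,\ z\in T,\ r^2\le\pi(z)\le R^2\}.
\end{aligned}$$

Since $\pi$ is convex, the conditions on $z$ in each line define at most two closed intervals. If $b=0$ or $c=0$, then $\pi$ is monotone on $T$ and they define at most one.

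(ii) Let $\theta_j=\max(0,\|c\|-R)+2Rj^2/k^2$ for $j=0,\dots,k$. Define $\mathcal F'=\bigcup_{j=1}^k\mathcal F_j$, where
$$\mathcal F_j=\{x:\ r\le\|x\|\le R,\ \ \|x-c\|^2\le(\theta_{j-1}+\theta_j)h(x)-\theta_{j-1}\theta_j\}.$$
The last constraint defines a ball, a point, or the empty set. By (i), at most three zones outline $\mathcal F_j$. Together these zones outline $\mathcal F'$, because $\partial\mathcal F'\subseteq\bigcup_j\partial\mathcal F_j$.

With $\theta=\|x-c\|$, the last constraint of $\mathcal F_j$ is equivalent to
$$(\theta_{j-1}+\theta_j)(\theta-h(x))\le(\theta-\theta_{j-1})(\theta_j-\theta).$$
If $x\in\mathcal F$, then $\theta\le h(x)$ and $\theta\in[\theta_{j-1},\theta_j]$ for some $j$, so $x\in\mathcal F_j$. Conversely, $\theta_j-\theta_{j-1}=2R(2j-1)/k^2$ and $\theta_{j-1}+\theta_j\ge R(2j-1)^2/k^2$. Hence every $x\in\mathcal F_j$ satisfies
$$\theta-h(x)\le\frac{(\theta_j-\theta_{j-1})^2}{4(\theta_{j-1}+\theta_j)}\le\frac R{k^2}.\qquad∎$$

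### 2.3 The inequalities

Fix $\mathcal F'$ and $Z_1,\dots,Z_J$ from either part of Proposition 2, and let
$$\mathcal K:=\mathcal K(Z_1)\cap\dots\cap\mathcal K(Z_J).$$
Some members of $\mathcal K$ are not valid on $\mathcal F'$, but they are easy to recognize. Call $f$ *exceptional* if $H_f\succ0$ and its minimizer $x_f=-H_f^{-1}g_f$ satisfies $x_f\in\mathcal F'$ and $f(x_f)<0$.

**Proposition 3.** *Let $f\in\mathcal K$. If $f$ is exceptional, then $\{x:f(x)<0\}\subseteq\mathcal F'$. Otherwise $f\ge0$ on $\mathcal F'$.*

*Proof.* Suppose $f$ is negative somewhere on $\mathcal F'$, as every exceptional $f$ is. By Proposition 1, $f\ge0$ on $\partial\mathcal F'$. So the minimum over $\mathcal F'$ is attained at an interior point. Hence $f$ is convex and this point is a global minimizer.

The convex set $\{f<0\}$ meets $\mathcal F'$ and misses $\partial\mathcal F'$, so it lies in $\mathcal F'$. In particular it is bounded, which forces $H_f\succ0$. Thus $f$ is exceptional. ∎

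**Theorem 1.** *Every quadratic that is positive on $\mathcal F'$ is a nonexceptional member of $\mathcal K$, and*
$$\mathcal G(\mathcal F')=\{(x,X):\ f[x,X]\ge0\ \text{ for all nonexceptional } f\in\mathcal K\}.\tag{5}$$
*All these inequalities are valid for $\mathcal G$. In case (i) of Proposition 2 they describe $\mathcal G$ exactly. In case (ii) they describe a set between $\mathcal G$ and $\mathcal G(\mathcal F^{R/k^2})$.*

*Proof.* The first claim follows from Proposition 1, because each $Z_i\subseteq\mathcal F'$. Proposition 3 gives "$\subseteq$" in (5). Any point outside the compact convex set $\mathcal G(\mathcal F')$ is cut off by a quadratic that is positive on $\mathcal F'$, which gives "$\supseteq$". ∎

**Corollary 1.** *For arbitrary data, every quadratic that is positive on $\mathcal F$ occurs in (5) for all large $k$. Hence the cuts (5), taken over all $k$, describe $\mathcal G$.*

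*Proof.* The compact sets $\mathcal F^\delta$ decrease to $\mathcal F$ as $\delta\downarrow0$. So the quadratic is positive on $\mathcal F^{R/k^2}$ for large $k$. ∎

## 3 Applications

### 3.1 The optimal value

Let $f$ be the objective of (1). If $H\succ0$ and $-H^{-1}g\in\mathcal F'$, then this point minimizes $f$ over $\mathcal F'$. Otherwise no $f-\gamma$ is exceptional, and Theorem 1 gives
$$\min_{\mathcal F'}f=\sup\{\gamma:\ f-\gamma\in\mathcal K\}.$$
So, apart from that trivial case, one SDP gives the optimal value of (1) when $b$ and $c$ are dependent. For $c=0$ it has at most three semidefinite blocks.

### 3.2 Planar sectors and the conjectures of Eltved and Burer

Let $\mathcal F=\{x\in\mathbb R^2:\|x\|\le1,\ \|x\|\le b^Tx\}$ with $\|b\|>1$. This is a sector with corners $0,A,B$ and open arc $\mathcal A$. Its angle at $0$ is obtuse exactly when $\|b\|>\sqrt2$. Here (2) reads
$$q+l\,b^Tx-m\|x\|^2\ge0.\tag{6}$$

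Let $\mathcal R_0=\mathcal R_{\rm shor}\cap\mathcal R_{\rm ksoc}$. Obtain $\mathcal R_{j+1}$ from $\mathcal R_j$ by adding every cut (6) for which $q$, $l$ and $q+l-m$ have nonnegative linearizations on $\mathcal R_j$. Every cut produced by bootstrapping is valid for $\mathcal R_\infty=\bigcap_j\mathcal R_j$.

Conjecture 1 of [7] asserts that $\mathcal R_0$ and the bootstrapped cuts give $\mathcal G$ for every $b$. Conjecture 2 asserts that, for $b=(1,1)^T$, $\mathcal R_0$ and the locally valid SOC cuts of [7, Theorem 3] give $\mathcal G$.

For a unit vector $s$, let
$$f_s:=s^Tx+(1-s^Tx)\,b^Tx-\|x\|^2=(1-s^Tx)(b^Tx-\|x\|)+(1-\|x\|)(\|x\|+s^Tx).$$
The second form shows that $f_s\ge0$ on $\mathcal F$. Its two products are of the kind used in Burer's lifted relaxation [4]. For $s\in\mathcal A$, the function $f_s$ vanishes at $0,A,B,s$. The next proof classifies boundary contacts, a standard method in the plane; see for example [15].

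**Proposition 4.** $\mathcal G=\{(x,X)\in\mathcal R_0:\ f_s[x,X]\ge0\text{ for all }s\in\mathcal A\}$.

*Proof.* Call the right side $\mathcal R$. Since $\mathcal G\subseteq\mathcal R$ is full-dimensional, $\mathcal G\neq\mathcal R$ would put a boundary point of $\mathcal G$ in the interior of $\mathcal R$. That point is a convex combination of lifts of feasible zeros of some nonzero quadratic $f$ with $f\ge0$ on $\mathcal F$. For a contradiction, it suffices to find a nonzero quadratic that is valid for $\mathcal R$ and vanishes at all zeros of $f$ in $\mathcal F$.

If $f$ has an interior zero, then $f\ge0$ on $\mathbb R^2$ and we take $f$. If all zeros lie on the two straight edges, take $(b^Tx)^2-\|x\|^2$. If they lie in $\{0,A,B,s\}$ for some $s\in\mathcal A$, take $f_s$.

In the remaining case, $f$ vanishes at some $s\in\mathcal A$ and at another point $p$. This point lies on $\mathcal A$ or in an open edge, say $(0,A)$. Let $T=1-s^Tx$, and let $T'=1-p^Tx$ or $T'=(b-A)^Tx$, respectively. Let $\Lambda$ be an affine function defining the line through $s$ and $p$.

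The functions $\Lambda,T,T'$ form a basis of the affine functions. At $s$ and $p$, both $f$ and its derivative along the boundary vanish. These conditions eliminate the terms $T^2,T'^2,\Lambda T,\Lambda T'$, so $f\in\operatorname{span}\{\Lambda^2,TT'\}$. If $p\in\mathcal A$, the same holds for $1-\|x\|^2$. Therefore
$$f=\kappa\Lambda^2+\tau(1-\|x\|^2)\qquad\text{or}\qquad f=\kappa\Lambda^2+\tau TT',$$
respectively. Evaluating on the boundary near $p$ gives $\kappa\ge0$, and evaluating at $(s+p)/2$ gives $\tau\ge0$. In the second case $TT'$ is an RLT product. So $f$ itself is valid for $\mathcal R_0$. ∎

**Theorem 2.** *If $1<\|b\|\le\sqrt2$, then $\mathcal R_1=\mathcal G$. If $\|b\|>\sqrt2$, then $\mathcal R_\infty\ne\mathcal G$. Thus Conjecture 1 of [7] is false. Conjecture 2 is true.*

*Proof.* Let $\|b\|\le\sqrt2$ and $s\in\mathcal A$. Then $0\le s^Tx\le1$ on $\mathcal F$. The same holds on $\mathcal R_0$, whose points satisfy $x\in\mathcal F$. So $f_s\geq 0$ is the cut (6) with $q=s^Tx$, $l=1-s^Tx$ and $m=1$. Proposition 4 gives $\mathcal R_1=\mathcal G$.

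For $b=(1,1)^T$, the cuts of [7, Theorem 3] imply $\operatorname{tr}(X)\le b^Tx-s^T(Xb-x)$ for all unit $s\ge0$. This inequality is $f_s[x,X]\ge0$, so Conjecture 2 follows as well.

Now let $\|b\|>\sqrt2$. Writing $\theta=\operatorname{tr}(X)$, consider the open conditions
$$0<\theta<1,\qquad b^Tx>\theta,\qquad \hat x:=\frac{Xb-\theta x}{b^Tx-\theta}\in\operatorname{int}\mathcal F.\tag{7}$$
At a point satisfying (7), the linearization of the left side of (6) equals
$$(1-\theta)\,q[x,X]+\theta\,(q+l-m)[x,X]+(b^Tx-\theta)\,l(\hat x).$$
By induction on $j$, every point of $\mathcal R_0$ satisfying (7) lies in $\mathcal R_\infty$. It therefore suffices to find a boundary point of $\mathcal G$ that satisfies (7) and is interior to $\mathcal R_0$.

Since $A^TB<0$, some $s\in\mathcal A$ has $s^TA<0$. Choose positive weights $w_A,w_B,w_s$ with sum one such that $v=w_AA+w_BB+w_ss$ satisfies $s^Tv<0$. Let $(x,X)$ be the combination of the lifts of $0,A,B,s$ with weights $1-\theta,\ \theta w_A,\ \theta w_B,\ \theta w_s$. Then $\operatorname{tr}(X)=\theta$, and $f_s[x,X]=0$ shows $(x,X)\in\partial\mathcal G$. With $\kappa=w_s(b^Ts-1)>0$,
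$$b^Tx-\theta=\theta\kappa,\qquad \hat x=s+(1-\theta)v/\kappa.$$
Since $s^Tv<0$ and $b^Ts>1$, condition (7) holds for $\theta<1$ close to $1$.

All Shor constraints hold strictly at this point. The KSOC matrix is a positive combination of the semidefinite matrices $\operatorname{Arw}(1,p)\otimes\operatorname{Arw}(b^Tp,p)$ for $p\in\{A,B,s\}$. The term for $s$ has kernel $\{(1,-s)\otimes\zeta:\zeta\in\mathbb R^3\}$. The terms for $A$ and $B$ vanish on such a vector only if $\zeta$ is a multiple of both $(1,-A)$ and $(1,-B)$, that is, $\zeta=0$. So the KSOC matrix is positive definite, and $(x,X)\in\operatorname{int}\mathcal R_0$. ∎

## 4 Separation

We return to $\mathcal F'$ and $\mathcal K$ from Section 2.3. Let $(\bar x,\bar X)$ be the point to separate. We may assume $\bar X\succeq\bar x\bar x^T$, since otherwise an eigenvector gives a cut. Consider the SDP feasibility problem

$$\text{find } f\in\mathcal K\ \text{ with }\ f[\bar x,\bar X]=-1.\tag{8}$$

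It has $J$ semidefinite blocks of order $n+1$ and $2J$ SOC constraints. By comparison, bootstrapping (2) from $\mathcal R_{\rm shor}\cap\mathcal R_{\rm ksoc}$ uses three blocks of order $(n+1)^2$.

Problem (8) does not exclude exceptional functions. This is harmless, because an exceptional solution proves that no cut exists.

**Theorem 3.** *Let $\bar X\succeq\bar x\bar x^T$. If (8) is infeasible, or if it has an exceptional solution, then $(\bar x,\bar X)\in\mathcal G(\mathcal F')$. Any nonexceptional solution gives a violated inequality that is valid for $\mathcal G(\mathcal F')$, and hence for $\mathcal G$.*

*Thus one solve of (8), with $J\le6$, separates exactly over $\mathcal G$ when $b$ and $c$ are dependent. For arbitrary data, one solve with $J\le3k$ finds a cut or proves $(\bar x,\bar X)\in\mathcal G(\mathcal F^{R/k^2})$.*

*Proof.* The infeasible and nonexceptional cases follow from Theorem 1. Let $f$ be an exceptional solution. Put $\phi=f+1$ and $\Sigma=\bar X-\bar x\bar x^T$. Then $H_\phi\succ0$ and $\phi(\bar x)+H_\phi\bullet\Sigma=0$. Lemma 1 with $\omega=\bar x$ gives a random vector in $\{f=-1\}$ with moments $(\bar x,\bar X)$. By Proposition 3, this level set lies in $\mathcal F'$. ∎

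### 4.1 No SDP relaxation is exact

A set is *SDP-representable* if it is a linear image of the feasible set of a linear matrix inequality. We now show that Theorem 3 cannot in general be replaced by an SDP representation of $\mathcal G$, even when $b=0$ or $c=0$.

For a real closed field $\mathbb L\supseteq\mathbb R$, let $S_{\mathbb L}$ denote the extension of a semialgebraic set $S$ to $\mathbb L$. We use the following result of Scheiderer [11, Corollary 3.19].

> Let $K\subseteq\mathbb R^d$ be closed and SDP-representable. If an affine function $\alpha_0+\sum_i\alpha_iv_i$ with coefficients in $\mathbb L$ is nonnegative on $K_{\mathbb L}$, then for every $v\in K_{\mathbb L}$ the element $\alpha_0\otimes1+\sum_i\alpha_i\otimes v_i$ is a sum of squares in $\mathbb L\otimes_{\mathbb R}\mathbb L$.

The idea of rescaling infinitesimally at a generic point is also Scheiderer's [10], and the use of Hahn series follows Bodirsky, Kummer and Thom [3]. The ingredient specific to our problem is the polynomial in Lemma 2.

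Let $\mathbb K$ be the real closed field of real Puiseux series in a positive infinitesimal $t$. Let $\mathcal B$ be the ring of finite $\mathbb K$-linear combinations of monomials $y^m\xi^iz^j$, with integer $m\ge0$ and $i,j\in\mathbb Q$. In $\mathcal B$, a sum of squares of nonzero elements is nonzero.

**Lemma 2.** *The quadratic*
$$f(y,w,z)=(1+t)(y^2-w)+z(w-2y+1)+t^{-1}(w-z-t)^2+t^2$$
*is strictly convex, and it is positive on $M=\{(y,w,z)\in\mathbb K^3:w\le y^2,\ z\ge0\}$. However, $f(y,y^2-\xi,z)$ is not a sum of squares in $\mathcal B$.*

*Proof.* By Tarski's transfer principle, it suffices to prove the first two claims for real $t\in(0,1)$. With $v=w-z$, the quadratic part of $f$ is
$$(1+t)\Big(y-\frac z{1+t}\Big)^2+\frac t{1+t}z^2+zv+\frac{v^2}t,$$
which is positive definite because $4/(1+t)>1$. On $\partial M$ we have $f\ge t^2$. The convex set $\{f\le0\}$ thus misses $\partial M$. It contains $(0,t,0)\notin M$, so it misses $M$.

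Suppose $f(y,y^2-\xi,z)=\sum_iu_i^2$. Lowest-order terms of squares cannot cancel, so no $u_i$ contains a negative power of $\xi$ or $z$. Hence $u_i\in\mathbb K[y,\xi^{1/N},z^{1/N}]$ for some $N$. Let $\alpha_i+\beta_iy$ be the remainder of $u_i$ on division by $y^2-(\xi+z+t)$, as polynomials in $y$. Put $P=\sum_i\beta_i^2$. Comparing remainders gives
$$\sum_i\alpha_i^2+(\xi+z+t)P=(1+t)\xi+z(z+t+1)+t^2,\qquad \sum_i\alpha_i\beta_i=-z.\tag{9}$$

No coefficient of $\alpha_i$ or $\beta_i$ contains a negative power of $t$. Otherwise the lowest-order terms in $t$ would give real $\bar\alpha_i,\bar\beta_i$, not all zero, with $\sum\bar\alpha_i^2+(\xi+z)\sum\bar\beta_i^2=0$ for all $\xi,z>0$. Also, (9) at $\xi=z=0$ gives $0\le P(0,0)\le t$. We may therefore set $t=0$ in (9), after which $P(0,0)=0$.

On the curve $\xi=z^2-z$, $z\ge1$, equations (9) now give
$$\sum_i(\alpha_i+z\beta_i)^2=2z^2-2z^2=0.$$
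So $\alpha_i=-z\beta_i$ on this curve, and the second equation of (9) gives $P=1$ there.

Put $\sigma=\xi^{1/N}$ and $\tau=z^{1/N}$. The polynomial $\sigma^N-\tau^N(\tau^N-1)$ is irreducible, by Eisenstein's criterion at $\tau-1$. It shares infinitely many zeros with $P-1$, so it divides $P-1$. Hence $P(0,0)=1$, a contradiction. ∎

**Theorem 4.** *Let $n\ge3$ and $0<r<R$. Suppose $h(x)-\|x-c\|$ takes both positive and negative values on the sphere $\|x\|=r$. Then $\mathcal G$ is not SDP-representable.*

*Proof.* Assume that it is, and put $\psi=h^2-\|x-c\|^2$.

*Step 1: a transversal point.* Choose a circle on the sphere that avoids $c$ and contains points of both signs. Along it, $h-\|x-c\|$ changes sign at two or more points. At these points $h>0$, so $\psi$ also changes sign. On the circle, $\psi$ is a nonzero trigonometric polynomial of degree at most two, so it has at most four zeros counted with multiplicity. One of the sign changes is therefore a simple zero $p_0$. In particular, $p_0$ and $\nabla\psi(p_0)$ are linearly independent.

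Let $V$ be a three-dimensional subspace containing both vectors. Then
$$\mathcal G(\mathcal F\cap V)=\{(x,X)\in\mathcal G:\ v^TXv=0\text{ for all }v\perp V\}$$
is SDP-representable. We restrict $\mathcal F$ and $\psi$ to $V\cong\mathbb R^3$. From now on we use only that $\mathcal F\subseteq\{\|x\|\ge r,\ \psi\ge0\}$, with equality near $p_0$.

*Step 2: a valid quadratic.* Let $p(t)$ be an analytic unit-speed parametrization of the curve $\{\|x\|=r,\ \psi=0\}$ with $p(0)=p_0$. Let $\nu(t)$ be the normalized component of $\nabla\psi(p)$ orthogonal to $p$. Then $p/r,\ p',\ \nu$ are orthonormal, $\nabla\psi(p)^Tp'=0$ and $\nabla\psi(p)^T\nu>0$. Regard these vectors as elements of $\mathbb K^3$.

Let $\Gamma=\mathbb Q+\mathbb Q\sqrt2$. Let $\mathbb L=\mathbb K((\epsilon^\Gamma))$ be the real closed field of Hahn series, that is, formal series in $\epsilon$ with well-ordered support in $\Gamma$. Write $o(1)$ for a series containing only positive powers of $\epsilon$. Define affine coordinates $\eta$ on $\mathbb L^3$ by
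$$x=p+\epsilon\,\eta_1\,p'-\epsilon^2\eta_2\,\frac p{2r^2}+\epsilon^{\sqrt2}\eta_3\,\nu.$$
Put $\tilde f(x)=f(\eta_1,\eta_2,\eta_3)$, with $f$ from Lemma 2.

Suppose $\tilde f(x)<0$. By strict convexity, $\eta$ is bounded by an element of $\mathbb K$. So $\eta=\bar\eta+o(1)$ with $\bar\eta\in\mathbb K^3$ and $f(\bar\eta)\le0$. Since $1<\sqrt2<2$,
$$\|x\|^2-r^2=\epsilon^2\big(\bar\eta_1^2-\bar\eta_2+o(1)\big),\qquad \psi(x)=\epsilon^{\sqrt2}\big(\bar\eta_3\,\nabla\psi(p)^T\nu+o(1)\big).$$
If $x\in\mathcal F_{\mathbb L}$, these expansions give $\bar\eta\in M$, contrary to Lemma 2. Thus $\tilde f\ge0$ on $\mathcal F_{\mathbb L}$. By Carathéodory's theorem and transfer, its linearization is nonnegative on $\mathcal G_{\mathbb L}$.

*Step 3: the contradiction.* The point
$$\hat x=\big(1+(\epsilon^2-\epsilon^{2\sqrt2})/r^2\big)^{1/2}p+\epsilon^{\sqrt2}\nu$$
is infinitesimally close to $p_0$ and satisfies $\|\hat x\|^2=r^2+\epsilon^2$ and $\psi(\hat x)>0$. So $\hat x\in\mathcal F_{\mathbb L}$.

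Define $\Phi:\mathbb L\to\mathcal B((\epsilon^\Gamma))$ termwise by
$$\Phi\big(\kappa(t)\,\epsilon^{2i+\sqrt2j}\big)=\xi^iz^j\,\epsilon^{2i+\sqrt2j}\sum_{m\ge0}\kappa^{(m)}(t)\frac{(\epsilon y)^m}{m!}\qquad(\kappa\in\mathbb K,\ i,j\in\mathbb Q).$$
The exponent determines $i$ and $j$. The image of a series has well-ordered support, and each exponent receives finitely many contributions. So $\Phi$ is well defined, and by Leibniz's rule it is an $\mathbb R$-algebra homomorphism.

Apply Scheiderer's result to $\tilde f$ and $(\hat x,\hat x\hat x^T)$, and then apply the homomorphism $\alpha\otimes\beta\mapsto\alpha\,\Phi(\beta)$. It follows that $\tilde f(x^*)$ is a sum of squares in $\mathcal B((\epsilon^\Gamma))$, where $x^*=\Phi(\hat x)$. We have
$$x^*=p+\epsilon y\,p'+\epsilon^{\sqrt2}z\,\nu+O(\epsilon^2),\qquad \|x^*\|^2=r^2+\epsilon^2\xi.$$
So the coordinates of $x^*$ are $\eta_1=y+o(1)$, $\eta_3=z+o(1)$ and
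$$\eta_2=\epsilon^{-2}\big(\|x^*-p\|^2-\|x^*\|^2+r^2\big)=y^2-\xi+o(1).$$
Hence $\tilde f(x^*)=f(y,y^2-\xi,z)+o(1)$. The lowest-order terms in $\epsilon$ of the squares cannot cancel, so $f(y,y^2-\xi,z)$ is a sum of squares in $\mathcal B$. This contradicts Lemma 2. ∎

Theorem 4 applies to Example 1 for every $n\ge3$. When $b=0$ or $c=0$, the hull is SDP-representable for $r=0$ [4, 9]. In these cases the obstruction comes from the lower bound alone.

## 5 Conclusions

The cuts (5) describe the lifted convex hull of (1) for all data. When $b$ and $c$ are dependent, one SDP separates them exactly. The cuts of [7] do not achieve this even on planar sectors, and under the hypotheses of Theorem 4 no SDP relaxation does.

For independent $b$ and $c$, our description is exact only in the limit, with error $R/k^2$ in the datum $a$ at level $k$, in every dimension. We leave open whether one SDP of polynomial size can separate exactly in that case. We have not tested the cuts computationally.
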